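\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
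\numberwithin{equation}{section}

\begin{document}

\title{Bicausal optimal transport without concentrability or completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the bicausal optimal transport (OT) cost between two simulated processes, given a function class that approximately contains the value function. The known guarantee for this task assumes concentrability and approximate completeness. We remove both assumptions by a reduction to static OT. The number of simulator calls is polynomial in the horizon, the inverse accuracy, the logarithm of the size of the class, and the sample complexity of \emph{one-period} OT for the members of the class and their differences. The guarantee is for the unregularized problem, needs no Markov property, and comes with an exactly bicausal coupling. It covers regression trees and neural networks with a low-dimensional bottleneck. On scenario trees with bounded branching, a second argument gives a bound that is also polynomial in the embedding dimension of inner-product networks. Neither result holds for general Markov decision processes. We also find the worst-case convergence rate of $\chi^2$-constrained bicausal OT with Lipschitz value functions, a question left open by Bayraktar and Han.
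\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability laws through the cheapest way of coupling them. If the laws describe time series, a coupling should not let either process see the future of the other. This requirement leads to bicausal OT and to the nested, or adapted Wasserstein, distance \cite{PP12,BBLZ17}.

The main computational obstacle is the horizon $T$. Backward induction and the adapted Sinkhorn algorithm \cite{EP24} visit all pairs of scenarios, and there are exponentially many. Outside the Markov case, the adapted empirical measure needs exponentially many paths \cite{BBBW22}. Sample-based algorithms have recently been developed for finite Markov chains \cite{Calo25} and for a relaxation with penalized marginal constraints \cite{Cao26}. For succinctly described processes, even approximating the cost is PSPACE-hard \cite{BD26}, so some structure has to be assumed.

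Bayraktar and Han \cite{BH} proposed to take this structure from a function class $\cF$ for the value function, and to fit that function by fitted value iteration (FVI) from conditional samples. Their analysis uses two hypotheses from reinforcement learning (RL) \cite{MS08}. \emph{Concentrability} asks the learned coupling to have a density on path space with second moment at most $C$. \emph{Approximate completeness} asks $\cF$ to approximate the Bellman image of each of its members. The first hypothesis is particularly restrictive in OT, where optimal couplings of continuous laws are typically singular. Proposition \ref{prop:rate} shows that even a nearly optimal coupling may need $C$ to be exponential in $T$. One would like to assume only \emph{realizability}, meaning that $\cF$ approximately contains the true value function. For general Markov decision processes (MDPs) this is not enough \cite{KAL16}. We show that bicausal OT behaves differently.

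Our main result, Theorem \ref{thm:main}, bounds the error of an estimator that uses only independent samples of the two processes. It holds for every finite class of bounded functions. Apart from the approximation and sampling errors, the bound contains only two one-period quantities, and they add up over time. Theorem \ref{thm:reduction} turns this into a reduction. Suppose that static OT, for costs in $\cF$ and their differences, can be estimated to accuracy of order $\varepsilon/T$ from $m$ samples by any method at all. Then, under realizability, the bicausal cost can be estimated to accuracy $\varepsilon$ with
\[
\mathrm{poly}\big(m,\ T,\ 1/\varepsilon,\ \ln|\cF|\big)
\]
simulator calls. Corollaries \ref{cor:width} and \ref{cor:NN} give explicit bounds for regression trees and for networks that compress one of the two histories to a few coordinates. Theorem \ref{thm:rank} treats scenario trees with bounded branching, such as the non-recombining binomial trees of \cite{BH}. There the cost is polynomial in the embedding dimension as well, provided that the two embeddings are combined by an inner product. Section \ref{sec:lower} shows that neither a condition on the class nor conditional sampling can be dispensed with.

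The idea is to give up bicausality in the error analysis. The usual argument follows one policy through time, and its density grows at each step. We instead measure the error at time $t$ against \emph{all} couplings of the two laws of histories. The Bellman operator does not expand errors measured in this way, because the marginals are prescribed. We are then free to replace the current coupling, at each step, by one with a moderate density. The replacement needs to preserve the integral of a single function, the difference of two members of $\cF$. It need not preserve the Bellman residual, which is why completeness plays no role.

The closest idea in RL is due to Xie and Jiang \cite{XJ21}, who compare two candidates on the common refinement of their level sets under a strong form of concentrability. Jia, Rakhlin, Sekhari and Wei \cite{JRSW24} showed that the resulting aggregated coefficient can be exponential in the horizon. Mhammedi, Foster and Rakhlin \cite{MFR24} use a simulator to remove completeness under a coverability assumption, which bicausal OT on path space does not satisfy. On the static side we use block approximation \cite{CDPS17,EN24} and minibatch couplings \cite{Fat20}. Theorem \ref{thm:rank} borrows a product identity from Weisz et al.\ \cite{Wei21}, who work with known features. Our embeddings are unknown.

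Sections \ref{sec:notation} and \ref{sec:bic} fix the setting. Section \ref{sec:algo} describes the estimator, and Section \ref{sec:sample} states its sample complexity. Section \ref{sec:NN} treats neural networks, and Section \ref{sec:lower} gives lower bounds. Proofs are in the Appendix.

\subsection{Notation and preliminaries}\label{sec:notation}

Write $[n]=\{1,\dots,n\}$. Throughout, $\varepsilon,\delta\in(0,1)$. The symbol $\widetilde O$ hides absolute constants, powers of $\ln(2/\delta)$, and logarithms of the displayed expression.

For Borel probability measures $\lambda,\kappa$, let $\Pi(\lambda,\kappa)$ be the set of their couplings. For $C\ge1$, let
\[
\Pi^C(\lambda,\kappa):=\Big\{\pi\in\Pi(\lambda,\kappa):\ \pi\ll\lambda\otimes\kappa,\ \int\Big(\frac{d\pi}{d(\lambda\otimes\kappa)}\Big)^2d(\lambda\otimes\kappa)\le C\Big\}.
\]
For a bounded Borel cost $e$, put $\OT_e(\lambda,\kappa):=\inf_{\pi\in\Pi(\lambda,\kappa)}\int e\,d\pi$. If $\hat\lambda_n,\hat\kappa_n$ are the empirical measures of independent i.i.d.\ samples $(x^b)$ and $(y^b)$ of size $n$, Birkhoff's theorem gives
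\[
\OT_e(\hat\lambda_n,\hat\kappa_n)=\min_\sigma\frac1n\sum_{b=1}^ne(x^b,y^{\sigma(b)}).
\]
Here $\sigma$ runs over permutations, and ties are always broken lexicographically.

We use McDiarmid's inequality in the following form. If $Z$ is a function of $2n$ independent variables, and changing one of them changes $Z$ by at most $a/n$, then
\begin{equation}\label{eq:mcd}
\mathbb P(Z-\E Z>a\alpha)\le e^{-n\alpha^2},\qquad \mathbb P(Z-\E Z<-a\alpha)\le e^{-n\alpha^2}.
\end{equation}
Under the same condition, the Efron--Stein inequality gives $\mathrm{Var}(Z)\le a^2/(2n)$.

\subsection{Bicausal optimal transport}\label{sec:bic}

Let $X$ and $Y$ be processes with laws $\mu$ and $\nu$, fixed initial values, and states in closed sets $\cX_t,\cY_t\subseteq\R^d$, $t=0,\dots,T$. At time $t$, the letters $x\in\cX_{0:t}$ and $y\in\cY_{0:t}$ stand for whole histories. Let $\mu_t$ be the law of $X_{0:t}$, and let $\mu^x$ be the law of $X_{0:t+1}$ given $X_{0:t}=x$. Define $\nu_t$ and $\nu^y$ likewise. These laws are unknown. One \emph{simulator call} returns an independent draw from $\mu^x$ or $\nu^y$ at a chosen history.

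A coupling $\pi$ of $\mu$ and $\nu$ is \emph{bicausal} if its one-step kernel at $(x,y)$ belongs to $\Pi(\mu^x,\nu^y)$ almost surely \cite[Proposition 5.1]{BBLZ17}. We are given costs $c_t\ge0$ on $\cX_{0:t}\times\cY_{0:t}$, normalized so that $\sum_tc_t\le1$ along every pair of paths. The objective is $J(\pi):=\int\sum_{t=0}^Tc_t\,d\pi$. Define the Bellman operator and the value function by
\begin{equation}\label{eq:DPP}
\cT[h](x,y):=\OT_h(\mu^x,\nu^y),\qquad V_T:=c_T,\qquad V_t:=c_t+\cT[V_{t+1}].
\end{equation}
We assume that the costs are lower semicontinuous and the kernels weakly continuous. Then $V_t$ is Borel with values in $[0,1]$, optimal one-step couplings can be selected measurably, and $V_0$ is the minimum of $J$ over bicausal couplings \cite[Proposition 5.2]{BBLZ17}. Continuity is used for nothing else. All terms carrying the index $T+1$ are read as zero.

Let $\cF$ be a finite set of sequences $f=(f_0,\dots,f_T)$ of Borel functions $f_t:\cX_{0:t}\times\cY_{0:t}\to[0,1]$. Since the initial values are fixed, $f_0$ is a number. Parametric classes are handled by covering in Section \ref{sec:NN}. We measure approximation by
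\[
\|e\|_t:=\inf\Big\{\int u\,d\mu_t+\int v\,d\nu_t:\ u,v\ge0\text{ Borel},\ |e(x,y)|\le u(x)+v(y)\text{ for all }x,y\Big\},
\]
a seminorm familiar from OT duality \cite{Kel84}. It satisfies $\int|e|\,d\pi\le\|e\|_t\le\|e\|_\infty$ for every $\pi\in\Pi(\mu_t,\nu_t)$. The \emph{realizability error} is
\[
\zeta:=\min_{f\in\cF}\sum_{t=0}^T\|f_t-V_t\|_t .
\]

\section{Fitting values with a transport loss}\label{sec:algo}

\subsection{Motivation}

With independent sampling, the analysis in \cite[Section 3.1]{BH} compares FVI with the constrained value
\[
J_C:=\inf\big\{J(\pi):\ \pi\text{ bicausal},\ \mathrm{Law}_\pi(X_{0:t},Y_{0:t})\in\Pi^C(\mu_t,\nu_t)\text{ for all }t<T\big\}.
\]
Its error bound is proportional to $\sqrt C$. The rate at which $J_C$ tends to $V_0$ is stated there as an open problem. The next result settles it for Lipschitz value functions.

\begin{proposition}\label{prop:rate}
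Let $T\ge2$, $\cX_t=\cY_t=[0,1]^d$, and $D=d(T-1)$.
\begin{enumerate}
\item[(a)] If $V_t$ is $L$-Lipschitz in the last state $x_t$ for the norm $|\cdot|_\infty$, $1\le t<T$, then $J_C-V_0\le2LT\,C^{-1/D}$ for all $C\ge1$.
\item[(b)] Let both processes be i.i.d.\ uniform, with $c_0=0$ and $c_t=|x_t-y_t|_\infty/T$. Then (a) applies with $L=1/T$, and $J_C-V_0\ge C^{-1/D}/(32e)$ for all $C\ge1$.
\end{enumerate}
\end{proposition}

In this elementary example, accuracy $\varepsilon$ therefore requires $C\ge(32e\varepsilon)^{-d(T-1)}$. Completeness is a separate difficulty, because backward least squares is unstable without it. The following example adapts one of Tsitsiklis and Van Roy \cite{TVR96}.

\begin{example}\label{ex:FVI}
Let both processes consist of independent fair bits, and let $\phi_t=1+\one\{x_t=y_t\}$. Use the approximators $1-\theta\phi_t$, $\theta\in[0,1/2]$, for $t\ge1$, and constants for $t=0$. The only cost is $c_T=1-\eta\phi_T$, with $\eta=\frac12(5/6)^{T-1}$. Then $V_t=1-2\eta$ for $t<T$, so the realizability error is exponentially small. However, $\cT[1-\theta\phi_{t+1}]=1-2\theta$, and its least squares fit under $\mu_t\otimes\nu_t$ has parameter $6\theta/5$. With infinitely many samples FVI reaches $\theta=1/2$ at $t=1$ and returns $0$, while $V_0\to1$.
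\end{example}

\subsection{Algorithm}

A \emph{branched history} at time $t<T$ is a tuple $\bx=(x;x^1,\dots,x^B)$, where $x\sim\mu_t$ and the \emph{children} $x^b$ are conditionally i.i.d.\ with law $\mu^x$. At time $T$ there are no children. Let $\bm\mu_t$ be the law of $\bx$, and define $\by$ and $\bm\nu_t$ likewise. The empirical Bellman operator and the residual of $f\in\cF$ are
\[
\hT[h](\bx,\by):=\min_\sigma\frac1B\sum_{b=1}^Bh(x^b,y^{\sigma(b)}),\qquad
r^f_t(\bx,\by):=f_t(x,y)-c_t(x,y)-\hT[f_{t+1}](\bx,\by).
\]
Note that $|r_t^f|\le2$.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\State {\bf Input:} Class $\cF$, sample size $N$, batch size $B$.
\For{$t=0,\dots,T$}
\State Draw $\bx_1,\dots,\bx_N\sim\bm\mu_t$ and $\by_1,\dots,\by_N\sim\bm\nu_t$, all independent.
\State Define the transport loss $\displaystyle\hA_t(r):=\max_\sigma\frac1N\sum_{i=1}^N|r(\bx_i,\by_{\sigma(i)})|$.
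\EndFor
\State {\bf Output:} A minimizer $\hat f\in\cF$ of $\hL(f):=\sum_{t=0}^T\hA_t(r^f_t)$.
\end{algorithmic}
\caption{Residual minimization with a transport loss}\label{algo}
\end{algorithm}

Algorithm \ref{algo} uses the same kind of data as FVI and makes at most $2(T+1)N(T+B)$ simulator calls. It differs from FVI in two ways. It fits all periods jointly, as residual methods do \cite{Bai95}. It also evaluates the residual on the worst matching of the two samples.

Each $f\in\cF$ defines a \emph{greedy coupling} $\pi^f$. At $(x,y)$, draw $B$ fresh children on each side, find the permutation attaining $\hT[f_{t+1}]$, and move to a uniformly chosen matched pair. By Lemma \ref{lem:match}, $\pi^f$ is exactly bicausal, with marginals exactly $\mu$ and $\nu$.

\section{Sample complexity}\label{sec:sample}

\subsection{Value error and Bellman error}

For a bounded Borel function $e$ of two histories at time $t$, define
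\[
S_t(e):=\sup_{\pi\in\Pi(\mu_t,\nu_t)}\int e\,d\pi,\qquad S^C_t(e):=\sup_{\pi\in\Pi^C(\mu_t,\nu_t)}\int e\,d\pi .
\]
No causality is imposed here. The \emph{static regularization gap} of $\cF$ is
\[
\omega(C):=\sum_{t=1}^T\omega_t(C),\qquad \omega_t(C):=\max_{f,g\in\cF}\big[S_t(f_t-g_t)-S_t^C(f_t-g_t)\big].
\]
Clearly $\omega_0(C)=0$. The \emph{Bellman error} at level $C$ is
\[
\cB_C(f):=\sum_{t=0}^T\cB_{C,t}(f),\qquad \cB_{C,t}(f):=\sup_{\pi\in\Pi^C(\bm\mu_t,\bm\nu_t)}\int|r_t^f|\,d\pi .
\]

\begin{lemma}\label{lem:prop}
For all $f,g\in\cF$, $C\ge1$ and $0\le t\le T$,
\[
S_t(f_t-g_t)\le\cB_C(f)+\cB_C(g)+\omega(C).
\]
In particular, the right-hand side bounds $|f_0-g_0|$.
\end{lemma}

The level $C$ is a free parameter of the analysis. Nothing is assumed about the density of an optimal or a learned coupling.

\subsection{An oracle inequality}

The second static quantity is the bias of empirical OT,
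\[
\rho(B):=\sum_{t=0}^{T-1}\rho_t(B),\qquad
\rho_t(B):=\max_{g\in\cF}\sup_{x,y}\Big(\E\big[\hT[g_{t+1}](\bx,\by)\,\big|\,x,y\big]-\cT[g_{t+1}](x,y)\Big).
\]
The difference in parentheses is nonnegative by Lemma \ref{lem:match}.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $C\ge1$. Suppose that
\[
N\ge\alpha^{-2}\max\Big\{C,\ \ln\frac{3(T+1)|\cF|}{\delta}\Big\},\qquad B\ge\alpha^{-2}\ln\frac{6TN^2}{\delta}.
\]
With probability at least $1-\delta$, the output of Algorithm \ref{algo} satisfies
\begin{equation}\label{eq:guarantee}
|\hat f_0-V_0|\le\cE\qquad\text{and}\qquad J(\pi^{\hat f})-V_0\le(2T+1)\,\cE,
\end{equation}
where $\cE=4\zeta+\omega(C)+2\rho(B)+18(T+1)\alpha$.
\end{theorem}

The realizability error enters with the factor $4$, whatever the class and the level $C$. The proof also shows that if $\hat f$ minimizes $\hL$ only up to an error $\tau$, then \eqref{eq:guarantee} holds with $\cE+\tau$.

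\subsection{Reduction to static optimal transport}

\begin{definition}
The \emph{static sample complexity} $m(\gamma)$ of $\cF$ is the least $m$ with the following property. For every $t$ and every cost $e$ of the form $f_t$ or $f_t-g_t$, with $f,g\in\cF$, there is an estimator that takes $m$ i.i.d.\ samples from each of two arbitrary unknown laws $\lambda,\kappa$ and returns $\OT_e(\lambda,\kappa)$ within $\gamma$ with probability at least $3/4$.
\end{definition}

The estimator may depend on $e$. Thus $m(\gamma)$ concerns one cost at a time and does not measure the size of $\cF$.

\begin{theorem}\label{thm:reduction}
Let $\gamma=\varepsilon/(27(T+1))$, suppose $m(\gamma)<\infty$, and put $n=\lceil8\max\{m(\gamma)^2,\gamma^{-2}\}\rceil$. For suitable $N$ and $B$, Algorithm \ref{algo} makes
\[
\widetilde O\big(T^3\varepsilon^{-2}\,n\,(n+\ln|\cF|)\big)
\]
simulator calls, and \eqref{eq:guarantee} holds with $\cE=4\zeta+\varepsilon$ with probability at least $1-\delta$.
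\end{theorem}

Some dependence on static complexity is unavoidable, since the case $T=1$ is static OT. For concrete classes it is better to bound $\omega$ and $\rho$ directly.

\begin{definition}
A bounded Borel function $e(x,y)$ has \emph{width} at most $M$ if its domain can be partitioned into $M$ Borel rectangles, on each of which $e$ is the sum of a function of $x$ and a function of $y$.
\end{definition}

A regression tree with $M$ leaves has width at most $M$ if each split tests an arbitrary property of one of the two histories. So does any function $h(a(x),y)$ with $a$ taking $M$ values. The partition may differ from one member of $\cF$ to another.

\begin{corollary}\label{cor:width}
Suppose that every $f_t$, $f\in\cF$, is uniformly within $\eta\ge0$ of a $[0,1]$-valued function of width at most $M$. For suitable $N$ and $B$, Algorithm \ref{algo} makes
\[
\widetilde O\big(T^5\varepsilon^{-4}M(M^2+\ln|\cF|)\big)
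\]
simulator calls, and \eqref{eq:guarantee} holds with $\cE=4\zeta+8T\eta+\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

This is not a finite-state assumption. Histories with the same code $a(x)$ may have unrelated futures, the codes need not form a Markov chain, and $\cT[f_{t+1}]$ need not have small width.

\section{Neural networks as function approximators}\label{sec:NN}

\subsection{Networks with a bottleneck}

Consider a family indexed by $\theta\in[-1,1]^P$, with values in $[0,1]$, of the form
\begin{equation}\label{eq:NN}
f^\theta_t(x,y)=h_t^\theta\big(a_t^\theta(x),y\big),\qquad a_t^\theta:\cX_{0:t}\to[0,1]^k .
\end{equation}
The encoder $a_t^\theta$ may be, for instance, a recurrent network reading the whole history. Only one process is compressed, in line with the lower complexity adaptation of static OT \cite{HSM24}.

\begin{corollary}\label{cor:NN}
Suppose that $h_t^\theta$ is $L$-Lipschitz in its first argument for $|\cdot|_\infty$, and that $\|f_t^\theta-f_t^{\theta'}\|_\infty\le\Lambda|\theta-\theta'|_\infty$, where $L\ge1$ and $\Lambda\ge2$. Put
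\[
\zeta^*=\inf_\theta\sum_{t=0}^T\|f^\theta_t-V_t\|_t,\qquad M=\lceil24L(T+1)/\varepsilon\rceil^k .
\]
Run on a suitable grid of parameters, Algorithm \ref{algo} makes $\widetilde O(T^5\varepsilon^{-4}M(M^2+P\ln\Lambda))$ simulator calls, and \eqref{eq:guarantee} holds with $\cE=4\zeta^*+\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

For fixed $k$ this is polynomial in the horizon and in the number of parameters. The constant $\Lambda$ may be exponential in the depth or in $T$. The dimension $d$ enters only through $P$ and $\Lambda$.

\subsection{Inner-product networks on scenario trees}

The exponential dependence on $k$ cannot be removed for Lipschitz heads, even on binomial trees; see Proposition \ref{prop:lower}(a). On such trees it can be removed for inner-product heads. Say that $e$ has \emph{rank} at most $k$ if $e(x,y)=\langle a(x),b(y)\rangle$ for Borel maps $a,b$ into $\R^k$. The quadratic cost $|x_t-y_t|^2$ has rank at most $d+2$.

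Let $Q=Q(K)$ be the largest number of vertices of a $K\times K$ transportation polytope. A vertex is determined by its support, so $Q\le2^{K^2}$. For binomial trees $Q(2)=2$.

\begin{theorem}\label{thm:rank}
Suppose that every kernel $\mu^x,\nu^y$ has at most $K$ atoms, and that every $c_t$ and every $f_t$, $f\in\cF$, has rank at most $k$. Put
\[
\eta=\Big(\frac{\varepsilon}{12(T+1)(K+2)^2k^2}\Big)^Q .
\]
Suppose that some $g\in\cF$ satisfies $|g_t(x,y)-V_t(x,y)|\le\eta/4$ for all $t$ and all histories $x,y$ of positive probability. Draw the data of Algorithm \ref{algo}, and let $\hat f$ minimize $f_0$ over all $f\in\cF$ with
\begin{equation}\label{eq:feasible}
|r_t^f(\bx_i,\by_j)|\le\eta\qquad\text{for all }t,i,j .
\end{equation}
There are choices of $N$ and $B$, polynomial in $k$, $T$, $1/\varepsilon$ and $\ln(2|\cF|/\delta)$ for fixed $K$, such that the following holds with probability at least $1-\delta$. The minimizer exists, $|\hat f_0-V_0|\le\varepsilon$, and $\hat f$ determines a bicausal coupling of cost at most $V_0+\varepsilon$ that can be simulated with $2B$ calls per step.
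\end{theorem}

The atoms, their weights and the correct embeddings are all unknown. No bound on the norms of the embeddings is needed.

\section{Lower bounds}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] Let $T=2n+1$. There are a cost, a family of pairs of $\{0,1\}$-valued processes, and a class $\cF$ of size $2^n+1$ whose members have width and rank at most $2^n$, such that $\zeta=0$ throughout the family. Any algorithm that estimates $V_0$ within $1/3$ with probability $2/3$ on this family needs at least $2^{n/2}$ simulator calls.
\item[(b)] Let $T=2$. There are a cost, a family of pairs of processes, and a class of two sequences of width at most $2$, such that $\zeta=0$ throughout the family. Any estimator that sees only i.i.d.\ paths and estimates $V_0$ within $1/5$ with probability $2/3$ needs at least $\sqrt{2n/3}$ paths.
\end{enumerate}
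\end{proposition}

In (a) the one-step problems have size $2\times2$, so $\rho(B)$ is small. Hence the term $\omega$ cannot be dropped from Theorem \ref{thm:main}, and a polynomial dependence on the width or the rank is necessary. The functions used have the form \eqref{eq:NN} with $k=n$ and $L=1$. In (b) the number $n$ is arbitrary, so conditional sampling is necessary.

Prescribed marginals are essential too. Consider the standard needle example for MDPs \cite{KAL16}. A controller chooses $T-1$ bits, and an unknown final transition leads to cost $0$ if they spell a hidden word $\theta$, and to cost $1$ otherwise. Before the last step, the value function is $\one\{x_{1:t}\ne\theta_{1:t}\}$. It has width one and rank one, and $\ln|\cF|\le T$. Yet finding $\theta$ takes on the order of $2^T$ calls.

\section{Concluding remarks}

Under realizability, the horizon contributes only polynomial factors to the sample complexity of bicausal OT, beyond the cost of the associated static problems. Singular optimal couplings and the failure of completeness are not obstacles.

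Two limitations remain. First, the static problems may themselves be hard. For generic H\"older functions on the full path space, $m(\gamma)$ is exponential in $dT$ and the reduction gives no gain. Second, our bounds count simulator calls and, as in \cite{BH}, leave out the cost of optimization. For a product class $\cF_0\times\dots\times\cF_T$, minimizing $\hL$ is a shortest path problem with $\sum_t|\cF_t||\cF_{t+1}|$ edges. For neural networks it is a nonconvex problem, and we make no claim about gradient descent.

\appendix

\section{Proof of the result in Section \ref{sec:algo}}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
(a) We quantize each step, in the spirit of \cite{EP24,EN24}. Let $n=\lfloor C^{1/D}\rfloor\ge C^{1/D}/2$, and divide $[0,1]^d$ into $n^d$ cubes of side $1/n$. For the step into a time $t<T$, take an optimal one-step coupling and apply Lemma \ref{lem:block}(a) to the $n^d$ rectangles that specify the cube of $x_t$. For the last step keep an optimal coupling. These kernels are measurable and define a bicausal coupling $\pi$.

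Each modified kernel has a density with second moment at most $n^d$. By iterated conditioning, the density of $(X_{0:t},Y_{0:t})$ has second moment at most $n^{dt}\le C$ for $t<T$. For a fixed past, $V_t$ is within $L/(2n)$ of a function of $y_t$ and the cube of $x_t$. The block approximation preserves the integral of that function, so each modified step is optimal up to $L/n$. Telescoping \eqref{eq:DPP} gives $J(\pi)-V_0\le(T-1)L/n$.

(b) The next states can always be taken equal, so $V_t=c_t$ and $V_0=0$. For $r>0$ let $G=\{\sum_{t=1}^{T-1}|x_t-y_t|_\infty\le(T-1)r\}$. Since $\int_{\R^d}e^{-s|z|_\infty}dz=2^dd!/s^d$, Chernoff's bound with $s=d/r$ gives $(\mu\otimes\nu)(G)\le(2er)^D$. Take $r=C^{-1/D}/(8e)$. For any $\pi$ admissible in $J_C$, the Cauchy--Schwarz inequality gives $\pi(G)\le\sqrt{C(2er)^D}\le1/2$. Hence $J(\pi)\ge(T-1)r/(2T)\ge r/4$.
\end{proof}

\section{Proofs of results in Section \ref{sec:sample}}

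\begin{proof}[Proof of Lemma \ref{lem:prop}]
Let $(\bx,\by)$ have any law in $\Pi(\bm\mu_t,\bm\nu_t)$, with $t<T$. Let $\sigma$ attain $\hT[g_{t+1}](\bx,\by)$. Using the same permutation for $f_{t+1}$ gives
\[
\hT[f_{t+1}]-\hT[g_{t+1}]\le\frac1B\sum_{b=1}^B(f_{t+1}-g_{t+1})(x^b,y^{\sigma(b)}).
\]
Each $x^b$ has law $\mu_{t+1}$ and each $y^b$ has law $\nu_{t+1}$. By Lemma \ref{lem:match}, the expectation of the right-hand side is an integral against a coupling of these laws. Therefore
\begin{equation}\label{eq:nonexp}
\E\big[\hT[f_{t+1}]-\hT[g_{t+1}]\big]\le S_{t+1}(f_{t+1}-g_{t+1}).
\end{equation}
For $t=T$ both sides are zero by convention.

Now let $\pi\in\Pi^C(\mu_t,\nu_t)$. Draw $(x,y)\sim\pi$ and attach conditionally independent children. The law of $(\bx,\by)$ has the same density with respect to $\bm\mu_t\otimes\bm\nu_t$ as $\pi$ has with respect to $\mu_t\otimes\nu_t$. So it lies in $\Pi^C(\bm\mu_t,\bm\nu_t)$. Take expectations in the identity
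\[
f_t-g_t=r^f_t-r^g_t+\hT[f_{t+1}]-\hT[g_{t+1}],
\]
use \eqref{eq:nonexp}, and take the supremum over $\pi$. This yields
\[
S^C_t(f_t-g_t)\le\cB_{C,t}(f)+\cB_{C,t}(g)+S_{t+1}(f_{t+1}-g_{t+1}).
\]
By definition, $S_t(f_t-g_t)\le S_t^C(f_t-g_t)+\omega_t(C)$. Backward induction proves the first claim. For the second, take $t=0$ and exchange $f$ and $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: a comparator.} Let $g\in\cF$ attain $\zeta$, and put $\zeta_t=\|g_t-V_t\|_t$. Choose $u_t,v_t\ge0$ with $|g_t-V_t|\le u_t(x)+v_t(y)$ and $\int u_t\,d\mu_t+\int v_t\,d\nu_t\le\zeta_t+\alpha$. Since $|g_t-V_t|\le1$, we may truncate $u_t$ and $v_t$ at $1$. Every coupling of $\mu^x$ and $\nu^y$ gives $u_{t+1}+v_{t+1}$ the same integral, so
\begin{equation}\label{eq:env}
\big|\cT[g_{t+1}]-\cT[V_{t+1}]\big|(x,y)\le\int u_{t+1}\,d\mu^x+\int v_{t+1}\,d\nu^y .
\end{equation}
Define $U_t(x)=u_t(x)+\int u_{t+1}\,d\mu^x$ and $W_t(y)=v_t(y)+\int v_{t+1}\,d\nu^y$. Both take values in $[0,2]$. By \eqref{eq:DPP} and \eqref{eq:env},
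\begin{equation}\label{eq:resg}
|r^g_t(\bx,\by)|\le U_t(x)+W_t(y)+\big|\hT[g_{t+1}](\bx,\by)-\cT[g_{t+1}](x,y)\big| .
\end{equation}

\emph{Step 2: three events.} Write $x_i,y_j$ for the histories underlying $\bx_i,\by_j$. Each of the following statements fails with probability at most $\delta/3$.
\begin{enumerate}
\item[(i)] For all $f\in\cF$ and all $t$, $\cB_{C,t}(f)\le\hA_t(r_t^f)+4\alpha$. Indeed, Lemma \ref{lem:sample} gives $\cB_{C,t}(f)\le\E\hA_t(r_t^f)+2\alpha$. Apply \eqref{eq:mcd} with $n=N$ and $a=2$, and take a union bound over the $(T+1)|\cF|$ choices.
\item[(ii)] For all $t<T$ and all $i,j$, the last term of \eqref{eq:resg} at $(\bx_i,\by_j)$ is at most $\rho_t(B)+\alpha$. Condition on $(x_i,y_j)$ and apply \eqref{eq:mcd} to the $2B$ children with $a=1$. The total failure probability is at most $2TN^2e^{-B\alpha^2}$.
\item[(iii)] For all $t$, $\frac1N\sum_iU_t(x_i)+\frac1N\sum_jW_t(y_j)\le\zeta_t+\zeta_{t+1}+4\alpha$. The left-hand side has mean at most $\zeta_t+\zeta_{t+1}+2\alpha$. Apply \eqref{eq:mcd} with $n=N$ and $a=2$.
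\end{enumerate}
Assume from now on that all three hold.

\emph{Step 3: the value.} The sum of $U_t(x_i)+W_t(y_{\sigma(i)})$ over $i$ does not depend on $\sigma$. Hence \eqref{eq:resg}, (ii) and (iii) give
\[
\hL(\hat f)\le\hL(g)\le2\zeta-\zeta_0+\rho(B)+5(T+1)\alpha .
\]
By (i),
\[
\cB_C(\hat f)+\cB_C(g)\le2\hL(g)+8(T+1)\alpha\le\cE-\omega(C)-2\zeta_0 .
\]
Lemma \ref{lem:prop} now gives, for every $t$,
\begin{equation}\label{eq:twosided}
S_t(\hat f_t-g_t)\le\cE-2\zeta_0,\qquad S_t(g_t-\hat f_t)\le\cE-2\zeta_0 .
\end{equation}
Since $|g_0-V_0|=\zeta_0$, the case $t=0$ proves $|\hat f_0-V_0|\le\cE$.

\emph{Step 4: the coupling.} Fix the data and run $\pi^{\hat f}$. Write $s_t$ for the pair of histories at time $t$. Its law is in $\Pi(\mu_t,\nu_t)$. Together with the fresh children it forms a pair $(\bx,\by)$ with law in $\Pi(\bm\mu_t,\bm\nu_t)$. For $t<T$,
\begin{align*}
\E V_{t+1}(s_{t+1})&\le\E\hat f_{t+1}(s_{t+1})+\cE+\zeta_{t+1}
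=\E\hT[\hat f_{t+1}](\bx,\by)+\cE+\zeta_{t+1}\\
&\le\E\hT[g_{t+1}](\bx,\by)+2\cE+\zeta_{t+1}\\
&\le\E\cT[V_{t+1}](s_t)+2\cE+2\zeta_{t+1}+\rho_t(B).
\end{align*}
The first line uses \eqref{eq:twosided} and the definition of $\pi^{\hat f}$. The second uses \eqref{eq:nonexp} and \eqref{eq:twosided}. The third uses the definition of $\rho_t$ and the bound \eqref{eq:env}, which holds for every admissible pair $(u_{t+1},v_{t+1})$. Substitute $\cT[V_{t+1}]=V_t-c_t$ and sum over $t<T$. We obtain $J(\pi^{\hat f})-V_0\le2T\cE+2\zeta+\rho(B)\le(2T+1)\cE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Apply Lemma \ref{lem:blackbox} to $e=g_t-f_t$ with marginals $\mu_t,\nu_t$. Since $S_t(f_t-g_t)=-\OT_e(\mu_t,\nu_t)$, we get $\omega_t(n)\le3\gamma$. Apply it to $e=g_{t+1}$ with marginals $\mu^x,\nu^y$ to get $\rho_t(B)\le3\gamma$ for every $B\ge n$.

In Theorem \ref{thm:main} take $C=n$, $\alpha=\gamma$, the smallest admissible $N$, and the smallest admissible $B\ge n$. The error is at most $4\zeta+9T\gamma+18(T+1)\gamma\le4\zeta+\varepsilon$. Also $N=\widetilde O(\gamma^{-2}(n+\ln|\cF|))$, and $B\ge T$ equals $n$ up to logarithmic factors. The number of calls is $O(TNB)$.
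\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
An intersection of rectangles is a rectangle. So $f_t-g_t$ is uniformly within $2\eta$ of a function of width at most $M^2$, and Lemma \ref{lem:block}(a) gives $\omega_t(M^2)\le4\eta$. Lemma \ref{lem:block}(b) gives $\rho_t(B)\le2\eta+\sqrt{M/(2B)}$.

In Theorem \ref{thm:main} take $C=M^2$, $\alpha=\varepsilon/(20(T+1))$, the smallest admissible $N$, and the smallest admissible $B\ge M/\alpha^2$. Then $\omega(C)+2\rho(B)\le8T\eta+2T\alpha$. The error bound follows, and the number of calls is $O(TNB)$.
\end{proof}

\section{Proofs of results in Sections \ref{sec:NN} and \ref{sec:lower}}

\begin{proof}[Proof of Corollary \ref{cor:NN}]
Let $\eta=\varepsilon/(24(T+1))$. Choose a grid of $\lceil\Lambda/\eta\rceil^P$ parameters that comes within $\eta/\Lambda$ of every $\theta$. The resulting class has $\zeta\le\zeta^*+(T+1)\eta$. Divide $[0,1]^k$ into $M=\lceil L/\eta\rceil^k$ equal cubes, and round $a_t^\theta(x)$ to the center of its cube. This changes $f_t^\theta$ by at most $\eta$ and gives a function of width at most $M$. Corollary \ref{cor:width} with accuracy $\varepsilon/2$ bounds the error by $4\zeta^*+12(T+1)\eta+\varepsilon/2=4\zeta^*+\varepsilon$.
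\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Put $\alpha=\varepsilon/(6(T+1))$, $k'=(K+2)k$ and $R=(k')^Q$, so that $\eta=(\alpha/(2k'^2))^Q$. Take
\[
N=n\ell,\quad n=\Big\lceil\frac{3(B+1)^{2K}R}{\alpha}\Big\rceil,\quad
\ell=\Big\lceil\ln\frac{4(T+1)|\cF|}{\delta}\Big\rceil,\quad
B\ge\frac{16}{\eta^2}\max\Big\{K,\ \ln\frac{4TN^2}{\delta}\Big\}.
\]
The right-hand side of the last inequality grows logarithmically in $B$. So there is a solution with $B$ and $N$ of polynomial size.

\emph{Step 1: $g$ is feasible.} On the product of the supports of $\mu^x$ and $\nu^y$, every function has width at most $K$. By Lemmas \ref{lem:match} and \ref{lem:block}(b), the bias of $\hT[g_{t+1}]$ lies in $[0,\eta/4]$. By \eqref{eq:mcd}, with probability at least $1-\delta/2$ it deviates from its conditional mean by at most $\eta/4$ at all sample pairs. Also $|g_t-c_t-\cT[g_{t+1}]|\le\eta/2$ at these pairs. So $g$ satisfies \eqref{eq:feasible}, and
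\begin{equation}\label{eq:optimism}
\hat f_0\le g_0\le V_0+\alpha .
\end{equation}

\emph{Step 2: a product of low rank.} Fix $f\in\cF$ and $t<T$. List the distinct children of $\bx$ in order of appearance as $x^{(1)},\dots,x^{(K)}$, with frequency vector $p(\bx)$. If there are fewer than $K$, pad the list with copies of the first child having frequency zero. Define $y^{(1)},\dots,y^{(K)}$ and $q(\by)$ likewise. There are at most $(B+1)^{2K}$ possible pairs $(p,q)$.

For each pair, list the vertices of $\Pi(p,q)$ as $\pi_1,\dots,\pi_Q$, with repetition if needed. On the rectangle $\{p(\bx)=p\}\times\{q(\by)=q\}$ define
\[
r_{t,a}(\bx,\by):=f_t(x,y)-c_t(x,y)-\sum_{l,l'=1}^K\pi_a(l,l')f_{t+1}(x^{(l)},y^{(l')}),\qquad a\in[Q].
\]
For fixed $l$, the sum over $l'$ has rank at most $k$ as a function of $(\bx,\by)$. So $r_{t,a}$ has rank at most $k'$. Taking tensor products, we can write
\[
\prod_{a=1}^Qr_{t,a}(\bx,\by)=\big\langle\Phi_{p,q}(\bx),\Psi_{p,q}(\by)\big\rangle
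\]
on the rectangle, with $\Phi_{p,q}$ and $\Psi_{p,q}$ taking values in $\R^R$. Extend each map by zero outside its side of the rectangle. These maps do not depend on the data. For $t=T$ use a single rectangle and $r_{T,a}=f_T-c_T$.

The minimum in $\hT[f_{t+1}]$ is attained at a vertex, so $r_t^f$ equals one of the $r_{t,a}$ at each point. All of them are bounded by $2$. If $f$ satisfies \eqref{eq:feasible}, it follows that
\begin{equation}\label{eq:smallprod}
\big|\big\langle\Phi_{p,q}(\bx_i),\Psi_{p,q}(\by_j)\big\rangle\big|\le2^Q\eta\qquad\text{for all }i,j,p,q .
\end{equation}

\emph{Step 3: extrapolation.} Call $\bx$ \emph{spanned} if, for every $(p,q)$, the vector $\Phi_{p,q}(\bx)$ is a combination of at most $R$ of the vectors $\Phi_{p,q}(\bx_i)$ with coefficients in $[-1,1]$. Define spanned $\by$ likewise.

Split the sample into $\ell$ blocks of size $n$. By Lemma \ref{lem:span}, the set not spanned by a given block has expected $\bm\mu_t$-measure at most $(B+1)^{2K}R/n\le\alpha/3$. Its measure exceeds $\alpha$ with probability at most $1/3$. The blocks are independent, so the set not spanned by the whole sample has measure at most $\alpha$, except with probability $3^{-\ell}$. With probability at least $1-\delta/2$, this holds for all $f$, all $t$ and both sides.

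Take $f=\hat f$. If $\bx$ and $\by$ are spanned, then \eqref{eq:smallprod} and bilinearity give $\prod_a|r_{t,a}(\bx,\by)|\le R^22^Q\eta=\alpha^Q$. Hence $\min_a|r_{t,a}(\bx,\by)|\le\alpha$.

\emph{Step 4: the coupling.} At each step draw fresh children, choose the first index $a$ minimizing $|r_{t,a}|$, and draw the next pair from $\pi_a$. The marginals of $\pi_a$ are the empirical measures of the children, whose means are $\mu^x$ and $\nu^y$. So this defines a bicausal coupling $\pi$.

Under $\pi$ the branched histories have marginal laws $\bm\mu_t$ and $\bm\nu_t$. Both are spanned with probability at least $1-2\alpha$, however they depend on each other. Thus $\E|r_{t,a}|\le\alpha+2\cdot2\alpha=5\alpha$ for the chosen index. Telescoping gives $\hat f_0-J(\pi)=\sum_t\E r_{t,a}$. With \eqref{eq:optimism},
\[
V_0\le J(\pi)\le\hat f_0+5(T+1)\alpha\le V_0+\varepsilon .
\]
Both claims follow.
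\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(a) We embed a variant of Simon's problem \cite{Sim97}. The first $n$ states of $X$ are independent fair bits forming a word $w$. The remaining $n+1$ states spell $h(w)$, and the kernels for these steps depend only on $w$. The process $Y$ is built in the same way from a word $w'$ and a map $h'$. The only cost is $c_T$, the indicator that the last $n+1$ states of the two paths are not identical.

In the null case, $(h,h')$ is a uniformly random injection of two disjoint copies of $\{0,1\}^n$ into $\{0,1\}^{n+1}$. Then $V_t=1$ on histories of positive probability. In the planted case, $h$ is a uniformly random injection and $h'(w')=h(w'\oplus\theta)$ for a uniform $\theta\in\{0,1\}^n$, where $\oplus$ is addition modulo $2$. Two fair bits can be coupled to have any prescribed sum. So, on histories of positive probability,
\[
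V_t(x,y)=\one\{x_{1:s}\oplus y_{1:s}\ne\theta_{1:s}\},\qquad s=\min\{t,n\},
\]
and $V_0=0$. Let $\cF$ consist of these $2^n$ sequences and the constant sequence $1$. Each member depends on $x$ through at most $n$ bits, which bounds its width and rank. The seminorm $\|\cdot\|_t$ ignores histories of probability zero, so $\zeta=0$.

Each call can be answered from at most one value of $h$ or $h'$. In both cases, new queries receive uniformly random unused labels until $h(w)$ and $h'(w')$ have been queried with $w\oplus w'=\theta$. Couple the two cases up to that moment. The null transcript of $q$ calls is independent of $\theta$ and contains at most $q^2/4$ pairs $(w,w')$. So the transcripts are within $q^2/2^{n+2}$ in total variation. Success requires this to be at least $1/3$, which forces $q\ge2^{n/2}$.

(b) Let $X_1$ be uniform on $[n]$, let $Y_1$ be constant, and let $Y_2$ be a fair bit. The only cost is $c_2=\one\{x_2\ne y_2\}$. If $X_2$ is an independent fair bit, then $V_0=V_1=0$. If $X_2=h(X_1)$ for a map $h:[n]\to\{0,1\}$, then $V_0=V_1=1/2$. For uniformly random $h$, samples of $q$ paths have the same law in both cases unless a value of $X_1$ repeats. This has probability at most $q^2/(2n)$, which must be at least $1/3$.
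\end{proof}

\section{Auxiliary results}

\subsection{Matchings}

\begin{lemma}\label{lem:match}
Let $x^1,\dots,x^n$ each have law $\lambda$, and let $y^1,\dots,y^n$ each have law $\kappa$. Let $\sigma$ be any random permutation, and let $I$ be uniform on $[n]$ and independent of everything else. Then the law of $(x^I,y^{\sigma(I)})$ is in $\Pi(\lambda,\kappa)$. If the two families are independent of each other, it is in $\Pi^n(\lambda,\kappa)$.
\end{lemma}
\begin{proof}
Given the points and $\sigma$, both $I$ and $\sigma(I)$ are uniform. This identifies the marginals. Under independence, the probability of a Borel set $G$ is at most $\frac1n\sum_{b,b'}\mathbb P((x^b,y^{b'})\in G)=n(\lambda\otimes\kappa)(G)$. So the density is at most $n$, and so is its second moment.
\end{proof}

The next lemma uses the rounding idea of \cite{AWR17}.

\begin{lemma}\label{lem:sample}
Let $r$ be Borel with values in $[0,2]$, and let $x_1,\dots,x_N\sim\lambda$ and $y_1,\dots,y_N\sim\kappa$ be independent. For every $\pi\in\Pi^C(\lambda,\kappa)$,
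\[
\int r\,d\pi\le\E\max_\sigma\frac1N\sum_{i=1}^Nr(x_i,y_{\sigma(i)})+2\sqrt{C/N}.
\]
\end{lemma}
\begin{proof}
Let $p$ be the density of $\pi$, and put $P_{ij}=p(x_i,y_j)/N$. Denote the row and column sums by $R_i$ and $R'_j$. Given $x_i$, the variable $R_i$ is an average of $N$ i.i.d.\ terms with mean one. So $\E(R_i-1)^2\le C/N$ and $\E(R_i-1)_+=\frac12\E|R_i-1|\le\frac12\sqrt{C/N}$. The same holds for $R_j'$.

The matrix $P'_{ij}=P_{ij}/(\max\{1,R_i\}\max\{1,R'_j\})$ is doubly substochastic. For $a,b\ge1$ we have $1-\frac1{ab}\le(1-\frac1a)+(1-\frac1b)$. Therefore
\[
\E\sum_{i,j}(P_{ij}-P'_{ij})\le\E\sum_i(R_i-1)_++\E\sum_j(R'_j-1)_+\le N\sqrt{C/N}.
\]
A doubly substochastic matrix is dominated entrywise by a doubly stochastic one. By Birkhoff's theorem, the maximum over $\sigma$ is thus at least $\frac1N\sum_{i,j}P'_{ij}r(x_i,y_j)$. This has expectation at least $\int r\,d\pi-2\sqrt{C/N}$.
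\end{proof}

\subsection{Static optimal transport}

The following resampling argument is related to the minimax lower bounds in \cite{NWR22}.

\begin{lemma}\label{lem:blackbox}
Let $e$ be Borel with $|e|\le1$. Suppose that some estimator, given $m$ samples from each of two arbitrary laws, returns their cost $\OT_e$ within $\gamma$ with probability at least $3/4$. Let $n\ge8\max\{m^2,\gamma^{-2}\}$ be an integer. Then, for all $\lambda,\kappa$,
\[
\inf_{\pi\in\Pi^n(\lambda,\kappa)}\int e\,d\pi\le\E\,\OT_e(\hat\lambda_n,\hat\kappa_n)\le\OT_e(\lambda,\kappa)+3\gamma .
\]
\end{lemma}
\begin{proof}
The first inequality is Lemma \ref{lem:match} applied to the optimal permutation. For the second, let $Z=\OT_e(\hat\lambda_n,\hat\kappa_n)$. Draw $m$ indices with replacement on each side, and give the corresponding points to the estimator.

Conditionally on the empirical measures, these points are i.i.d.\ samples from them. So the output is within $\gamma$ of $Z$ with probability at least $3/4$. With probability at least $1-m^2/n\ge7/8$, no index repeats on either side. Given this event, the points are i.i.d.\ samples from $\lambda$ and $\kappa$. So the output is within $\gamma$ of $\OT_e(\lambda,\kappa)$ with probability at least $5/8$. Finally, $\mathrm{Var}(Z)\le2/n$, so $|Z-\E Z|\le\gamma$ with probability at least $3/4$.

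The three failure probabilities sum to at most $7/8$. Hence the three events have a common point, and $|\E Z-\OT_e(\lambda,\kappa)|\le3\gamma$.
\end{proof}

Part (a) below is the block approximation of \cite{CDPS17}, for a partition that need not be a grid.

\begin{lemma}\label{lem:block}
Let $G_1,\dots,G_M$ be Borel rectangles partitioning a product space, and let $\pi\in\Pi(\lambda,\kappa)$. Put $p_m=\pi(G_m)$ and discard the indices with $p_m=0$. Let $\lambda_m,\kappa_m$ be the marginals of $\pi(\cdot\,|\,G_m)$.
\begin{enumerate}
\item[(a)] The measure $\bar\pi=\sum_mp_m\,\lambda_m\otimes\kappa_m$ is in $\Pi^M(\lambda,\kappa)$. Moreover, $\int e\,d\bar\pi=\int e\,d\pi$ for every bounded Borel $e$ that has the form $u_m(x)+v_m(y)$ on each $G_m$.
\item[(b)] If such an $e$ takes values in $[0,1]$, then $\E\,\OT_e(\hat\lambda_B,\hat\kappa_B)\le\OT_e(\lambda,\kappa)+\sqrt{M/(2B)}$.
\end{enumerate}
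\end{lemma}
\begin{proof}
(a) We have $\sum_mp_m\lambda_m=\lambda$ and $\sum_mp_m\kappa_m=\kappa$, so $\bar\pi$ is a coupling. Both $\lambda_m\otimes\kappa_m$ and $\pi(\cdot\,|\,G_m)$ are carried by $G_m$ and have the same marginals. They therefore give $e$ the same integral $e_m$.

Let $\varphi_m=d(p_m\lambda_m)/d\lambda$ and $\psi_m=d(p_m\kappa_m)/d\kappa$. These take values in $[0,1]$ and have mean $p_m$. The density of $\bar\pi$ is $\sum_m\varphi_m(x)\psi_m(y)/p_m$, and its terms have disjoint supports. Its second moment is
\[
\sum_mp_m^{-2}\int\varphi_m^2\,d\lambda\int\psi_m^2\,d\kappa\le M .
\]

(b) Generate each sample point by drawing a label $m$ with probability $p_m$, and then a point from $\lambda_m$ or $\kappa_m$. Let $n_m,n'_m$ be the label counts on the two sides. Using the labels only, match $\min\{n_m,n'_m\}$ pairs with label $m$, and match the rest arbitrarily. A pair with common label $m$ has expected cost $e_m\ge0$. Each of the remaining $\frac12\sum_m|n_m-n'_m|$ pairs costs at most $1$. Since $\E|n_m-n'_m|\le\sqrt{2Bp_m}$,
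\[
\E\,\OT_e(\hat\lambda_B,\hat\kappa_B)\le\sum_mp_me_m+\frac1{2B}\sum_m\sqrt{2Bp_m}\le\int e\,d\pi+\sqrt{\frac M{2B}} .
\]
Take the infimum over $\pi$.
\end{proof}

\subsection{Spanning by a random sample}

The last lemma rests on the barycentric spanners of \cite{AK08}.

\begin{lemma}\label{lem:span}
Let $Z_0,\dots,Z_n$ be i.i.d.\ in $\R^R$. With probability at least $1-R/(n+1)$, the vector $Z_0$ is a linear combination of at most $R$ of $Z_1,\dots,Z_n$ with coefficients in $[-1,1]$.
\end{lemma}
\begin{proof}
Among the $n+1$ vectors, choose a basis of their span with maximal volume. By Cramer's rule, every vector has coefficients in $[-1,1]$ in this basis. So at most $R$ indices fail to have the stated property relative to the other $n$ vectors. The claim follows from exchangeability.
\end{proof}

\end{document}
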